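\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title[Purify and Mispredict]{Purify and Mispredict: Limits of
Variance-Based Purification under Random Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Supervised learning, influence, data purification, label noise, lower bounds}

\begin{abstract}
This article studies the purification procedure of Huang, Mortveit and
Reidys, which repeatedly deletes the training points whose removal most
reduces the variance of pairwise influence. Random label noise is shown
to defeat the procedure. For every positive noise rate below one half
and every smooth margin loss of positive curvature, there is a learning
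problem on which it deletes an arbitrarily small fraction of the data,
all correctly labeled, and takes test accuracy from one to nearly zero.
The same holds if variance is replaced by an even moment or by kurtosis.
For logistic regression on the line, with noise rate $r$ and input
magnitudes in $[1,R]$, the fraction that can safely be deleted is
exactly $(1-r)(1-2r)/(rR+1-2r)$ once $R$ is large. This equals the safe
fraction when an adversary chooses the deletions. Failure also occurs
under exact minimization of the variance, and for isotropic inputs of
unit norm.
\end{abstract}
\maketitle

\section{Introduction}

Training sets are often too large to inspect by hand, and automatic
rules decide which of their points to discard. Such a rule acts before
the final model is trained, so the learner inherits its mistakes. One
would like to know that a rule designed to remove bad labels will at
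least leave a good classifier intact. Can this be guaranteed?

We answer this question for the rule of Huang, Mortveit and
Reidys~\cite{HMR}. Building on influence functions~\cite{CW,KL}, they
consider the influence $X$ between a random pair of training points and
propose its variance $\mathbb{V}[X]$ as a measure of heterogeneity.
Their \emph{purification} procedure deletes the points whose removal
lowers this variance most, retrains, and repeats. They conjecture that
this raises test accuracy \cite[Section~4, conjecture (b)]{HMR}, and
they support the conjecture with experiments, including logistic
regression on randomly mislabeled data. Their theory concerns the
decrease of the variance. The natural improvement would be a guarantee
for the resulting classifier.

The main contribution of this paper is to show that no general guarantee
of this kind exists, even for logistic regression with randomly flipped
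labels. Changing the loss or the moment does not restore one. In one
dimension we find the exact deletion budget up to which accuracy is
preserved.

\medskip

Long and Servedio~\cite{LS} showed that random label noise can reduce
convex potential boosters to accuracy $1/2$. We borrow their device of a
few input vectors of different lengths, each with its own role. In their
examples the learner itself fails. In ours it has accuracy one on the
original sample, and all the damage comes from purification.

Deletions \emph{chosen for the purpose} can reverse the sign of an
estimate~\cite{BGM}, and crafted training points can evade sanitization
rules~\cite{KSL}. Here the label errors are independent of the inputs,
and the cleaning rule chooses the deletions. Other selection scores have
been seen to fail under label noise in experiments~\cite{FT}, and
sampling that favors large losses can concentrate corrupted
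labels~\cite{HSS}. These results do not concern $\mathbb{V}[X]$. We know
of no earlier bound on the accuracy reached by its descent.

There are reasons to expect such a descent to work. In robust mean
estimation, reweighting the data to reduce the norm of its covariance
has only good stationary points at low contamination~\cite{ZJS}.
Moreover, $\mathbb{V}[X]$ is asymptotically a function of the two
matrices in White's information matrix test~\cite{White}, which
Chesher~\cite{Chesher} identified as a test for heterogeneity.

\medskip

Our approach is to let a rare input control one coefficient of the
model. The remaining inputs are arranged so that deleting a correctly
labeled copy of the rare input is always the best available step. Its
mislabeled copies eventually form the majority, and the coefficient
changes sign.

Section~\ref{S:basic} fixes the model and reduces purification to a
comparison of partial derivatives. Section~\ref{S:main} states the main
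theorems and outlines the arguments. Section~\ref{S:appl} gives a worked
example and treats normalized inputs. Section~\ref{S:disc} discusses
consequences and limitations, and Section~\ref{S:proofs} contains all
proofs.

\section{Some preliminary facts}\label{S:basic}

An \emph{instance} consists of a finitely supported distribution $D$ on
$\mathbb{R}^d$ and a vector $\theta_*$ with $\theta_*^Tx\ne0$ on the
support of $D$. Throughout, $0<r<1/2$. The sample $Z$ consists of $n$
independent points $z=(x,y)$, where $x\sim D$ and the label
$\sign(\theta_*^Tx)$ is flipped with probability $r$, independently of
$x$. Points whose label was not flipped are \emph{clean}. ``With high
probability'' (w.h.p.) refers to $n\to\infty$ with the instance fixed.

The loss is $L(z,\theta)=\phi(y\,\theta^Tx)$. We call $\phi$
\emph{admissible} if it is $C^3$ and bounded below, with $\phi''>0$ and
$\phi'(0)<0$. Examples are the logistic loss $\log(1+e^{-t})$ and the
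exponential, probit and squared losses. A set $S\subset Z$ is
\emph{regular} if $f_S=|S|^{-1}\sum_{z\in S}L(z,\cdot)$ has a minimizer
$\hat\theta_S$ with invertible Hessian. For such $S$ put
\[
\acc(S)=\mathbb{P}_{x\sim D}\bigl[\sign(\theta_*^Tx)\,\hat\theta_S^Tx>0\bigr].
\]
Following~\cite{HMR}, for a uniform pair of distinct points of $S$ let
\[
X(\{z,z'\})=-\nabla L(z,\hat\theta_S)^T
\bigl[\nabla^2f_S(\hat\theta_S)\bigr]^{-1}\nabla L(z',\hat\theta_S).
\]
A \emph{statistic} $W(S)$ is the variance $\mathbb{V}(S)$ of $X$, a raw
moment $\mathbb{E}[X^k]$ of even order $k\ge2$, or the kurtosis
$\mathbb{E}[(X-\mathbb{E}X)^4]/\mathbb{V}(S)^2$.

\emph{$W$-purification} starts from $Z_0=Z$. It obtains $Z_{s+1}$ from
$Z_s$ by deleting a point that maximizes
\[
\delta(z,Z_s)=W(Z_s)-W(Z_s\setminus\{z\}),
\]
among the points for which this is defined. Ties are broken arbitrarily.
Normalizing $f_S$ by $n$ instead of $|S|$ would lead to the same
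deletions.

\medskip

The loss depends on a point only through its \emph{type} $u=yx$, and the
point is clean if and only if $\theta_*^Tu>0$. In our constructions we
list the inputs with $\theta_*^Tx>0$. Each is understood to be
multiplied by a fair random sign, which balances the classes and leaves
the types unchanged.

Let $u_1,u_2,\dots$ be the finitely many types and $w^0$ the vector of
their probabilities. Let $w_i(S)$ be the number of points of type $u_i$
in $S$, divided by $n$. Call a vector $w\ge0$ regular if
$\sum_iw_i\phi(\theta^Tu_i)$ has a minimizer $\theta(w)$ with invertible
Hessian $H$. With $|w|=\sum_iw_i$ and
$g_i=\phi'(\theta(w)^Tu_i)\,u_i$, set
\[
\Gamma_{ij}=-|w|\,g_i^TH^{-1}g_j,\qquad
\Phi_k(w)=|w|^{-2}\sum_{i,j}w_iw_j\Gamma_{ij}^k .
\]
In particular,
\begin{equation}\label{E:trace}
\Phi_2=\tr\bigl[(H^{-1}C)^2\bigr],\qquad C=\sum_iw_ig_ig_i^T .
\end{equation}
Let $\Phi$ denote $\Phi_2$, $\Phi_k$ or $\Phi_4/\Phi_2^2$ according as
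$W$ is the variance, the $k$th moment or the kurtosis. In the last case
we only consider vectors with $\Phi_2>0$.

\begin{lemma}\label{L:transfer}
Let $\mathcal{K}$ be a compact set of regular vectors and let
$\rho_n\to0$. Suppose $S\subset Z$ and $w\in\mathcal{K}$ satisfy
$\|w(S)-w\|\le\rho_n$, and let $z\in S$ have type $u_i$. For large $n$
both $S$ and $S\setminus\{z\}$ are regular, and uniformly in $S,w,z$,
\[
\hat\theta_S=\theta(w)+o(1),\qquad W(S)=\Phi(w)+o(1),\qquad
n\,\delta(z,S)=\partial_i\Phi(w)+o(1).
\]
\end{lemma}

\begin{lemma}\label{L:greedy}
Let $w^\alpha$ be $w^0$ with its first coordinate reduced by $\alpha$,
and let $0<\alpha_0\le w_1^0$. Suppose that for $0\le\alpha\le\alpha_0$
the vector $w^\alpha$ is regular and
\[
\partial_1\Phi(w^\alpha)>\max\{0,\partial_j\Phi(w^\alpha)\}
\qquad\text{for all }j\ne1 .
\]
Then w.h.p.\ there is $s\le\alpha_0n$ such that each of the first $s$
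steps deletes a point of type $u_1$ and strictly lowers $W$, and
$\hat\theta_{Z_s}=\theta(w^{\alpha_0})+o(1)$.
\end{lemma}

\begin{lemma}\label{L:sym}
Suppose a group of orthogonal maps permutes the types, and $w$ is
regular and invariant. Then $\theta(w)$ is invariant. Furthermore,
$\partial_i\Phi(w)$ equals the derivative of $\Phi$ with respect to the
total weight of the orbit of $u_i$, spread evenly over that orbit.
\end{lemma}

\begin{lemma}\label{L:sign}
If $S$ is regular, then $\hat\theta_S^T\sum_Su\ge0$, and
$\hat\theta_S=0$ if and only if $\sum_Su=0$. For $d=1$, therefore,
$\hat\theta_S$ has the sign of $\sum_Su$. The same holds for weighted
sums.
\end{lemma}

The last lemma describes logistic regression on the line when a few
inputs are much longer than the others.

\begin{lemma}\label{L:line}
Let $\phi$ be the logistic loss, let $k\ge2$ be even, and put
$\eta=1/R$. Give the types $R,-R,1,-1$ the weights $\eta a,\eta b,p,q$,
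and set $c=(p-q)/2$. Then $t=R\,\theta(w)$ and $F_k=R^{2-k}\Phi_k$
extend to smooth functions of $(a,b,p,q,\eta)$ near every point with
$\eta=0$, $a\ge0$, $q>0$ and $0<c<b$. At such a point,
\[
t=\log\frac{a+c}{b-c},\qquad F_k=(p+q)^{k-2}\lambda_k^2,\qquad
\lambda_k=\frac{a(b-c)^k+b(a+c)^k}{[(a+b)(a+c)(b-c)]^{k/2}} .
\]
For $\lambda=\lambda_2$ this gives
\begin{equation}\label{E:lambda}
\lambda=\frac{b}{b-c}-\frac{c}{a+c},\qquad
\partial_a\lambda=\frac{c}{(a+c)^2},\qquad
\partial_b\lambda=-\frac{c}{(b-c)^2}.
\end{equation}
\end{lemma}

\section{Main results}\label{S:main}

Our first theorem covers every admissible loss and every statistic.

\begin{theorem}\label{T:all}
Let $\phi$ be admissible, let $W$ be a statistic, and let
$0<\varepsilon<1$. There is an instance on which w.h.p.\ $\acc(Z)=1$
and, for some $s\le\varepsilon n$,
\begin{enumerate}
\item[(a)] each of the first $s$ steps of $W$-purification deletes a
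clean point and strictly lowers $W$;
\item[(b)] $\acc(Z_s)\le\varepsilon$.
\end{enumerate}
\end{theorem}

We outline the argument and defer the details to Section~\ref{S:proofs}.
A small group of inputs, the \emph{sensors}, is spread over many extra
dimensions. It then dominates every even moment of $X$, so that $W$ is
governed by the margin of the sensors. A differential inequality shows
that no admissible loss makes $W$ independent of this margin. We couple
the margin to a coefficient controlled by a rare input, the
\emph{switch}, and choose the sign of the coupling so that deleting
clean switches lowers $W$. That coefficient decides the prediction on
almost all inputs.

For the loss and statistic used in the experiments of~\cite{HMR}, one
dimension suffices and much more is true.

\begin{theorem}\label{T:line}
Let $\phi$ be the logistic loss, $W=\mathbb{V}$, and
$0<\varepsilon<(1-2r)/2$. There is an instance with $d=1$ on which
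w.h.p.\ $\acc(Z)=1$ and the following hold, where
$s_1=(1-2r-\varepsilon)n$.
\begin{enumerate}
\item[(a)] For $0\le s\le s_1$ the point deleted from $Z_s$ is clean, and
\begin{equation}\label{E:rate}
\mathbb{V}(Z_s)-\mathbb{V}(Z_{s+1})\ge\frac{2}{|Z_s|-2}\,\mathbb{V}(Z_s).
\end{equation}
\item[(b)] For $\varepsilon n\le s\le s_1$ we have $\acc(Z_s)=0$ and
$\mathbb{V}(Z_s)\le\varepsilon\,\mathbb{V}(Z)$.
\item[(c)] Suppose $S$ arises from $Z$ by deleting at most $s_1$ clean
points and $\acc(S)=1$. Then deleting any mislabeled point from $S$
raises the variance.
\item[(d)] For $\varepsilon n\le s\le(\min\{r,1-2r\}-\varepsilon)n$, all
subsets of size $n-s$ are regular, and those of minimum variance have
accuracy $0$.
\end{enumerate}
\end{theorem}

Inequality~\eqref{E:rate} is the rate of descent asserted in
\cite[Corollary~1]{HMR}.\footnote{We do not use that corollary or the
averaging theorems behind it. Influence is homogeneous of degree $-1$ in
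the weights, so Euler's identity gives \cite[Lemma~6]{HMR} with the
opposite sign. We prove \eqref{E:rate} directly for our instance.} Thus
a run can achieve this rate at every step and end by misclassifying
every input. For small $r$ and $\varepsilon$ it discards nearly the
whole sample before removing one wrong label. By (c), other ways of
choosing variance-reducing single deletions are also unable to remove a
wrong label in this range while the classifier is correct. By (d),
exhaustive search fails as well.

The instance uses inputs of two magnitudes, $1$ and $R$. The next
theorem determines exactly how much protection a bound on $R$ provides.
Put
\[
\alpha^*=\frac{(1-r)(1-2r)}{rR+1-2r}.
\]

\begin{theorem}\label{T:budget}
Consider instances with $d=1$ and $1\le|x|\le R$.
\begin{enumerate}
\item[(a)] Let $\phi$ be admissible and $\alpha<\alpha^*$. On every such
instance, w.h.p.\ every regular $S\subset Z$ with $|S|\ge(1-\alpha)n$
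has accuracy $1$.
\item[(b)] Let $\phi$ be the logistic loss and let $W$ be the variance
or an even moment. There is $R_0=R_0(r,W)$ with the following property.
For all $R\ge R_0$ and $\alpha>\alpha^*$ there is such an instance on
which w.h.p.\ $W$-purification reaches accuracy $0$ within $\alpha n$
steps, deleting only clean points.
\end{enumerate}
\end{theorem}

Part (a) allows the deletions to be made by an adversary who knows
$\theta_*$. Part (b) says that choosing them by variance does not
improve the worst-case budget at all.

\section{Applications}\label{S:appl}

\subsection{Thirty percent label noise}

Take $r=0.3$, the rate in the EMNIST purification experiment
of~\cite{HMR}. Let $|x|=R$ with probability $10/R$ and $|x|=1$
otherwise. As $R\to\infty$, Lemma~\ref{L:line} applies with $b=3$ and
$c=0.2$. Purification lowers $a$ from $7$ to $0$, which deletes a
fraction $7/R$ of the sample. The formulas of the lemma give these
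limiting values.
\[
\begin{array}{l|ccccc}
a&7&4&2.6&1&0\\\hline
\text{variance}&1.089&1.048&1&0.819&0.005\\
R\hat\theta&0.944&0.405&0&-0.847&-2.639\\
\text{test accuracy}&1&1&\text{tie}&0&0
\end{array}
\]
At the end, the long mislabeled points dominate the Hessian and the
model fits them well. The short points are mostly misclassified, but
their gradients are small relative to this Hessian. The variance is
therefore small.

\subsection{Normalized inputs}

One might try to prevent the failure by whitening the inputs,
normalizing their lengths, or screening for high leverage. Call $D$
\emph{normalized} if $\|x\|=1$ on its support and
$\mathbb{E}[xx^T]=I/d$. All inputs then have the same leverage
$x^T\mathbb{E}[xx^T]^{-1}x=d$.

\begin{theorem}\label{T:iso}
Let $\phi$ be the logistic loss and $W=\mathbb{V}$.
\begin{enumerate}
\item[(a)] For every $d\ge d_0(r)$ there is a normalized instance on
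which w.h.p.\ $\acc(Z)=1$ and purification reaches accuracy $0$ within
$(1-r)n/d$ steps. Each of these steps deletes a clean point and lowers
the variance.
\item[(b)] On every normalized instance, and for every
$\alpha<(1-2r)/d$, w.h.p.\ no regular $S\subset Z$ with
$|S|\ge(1-\alpha)n$ has accuracy $0$.
\end{enumerate}
\end{theorem}

On normalized data, then, purification can reverse every prediction with
a budget within a factor $(1-r)/(1-2r)$ of the least that any adversary
needs. This factor tends to one as $r\to0$.

\section{Discussion}\label{S:disc}

All our instances are easy to clean. Since $\acc(Z)=1$, the mislabeled
points are exactly those that the initial model misclassifies.
Purification nevertheless keeps them. In Theorem~\ref{T:line} their
share grows from $r$ to about $r/(2r+\varepsilon)$. The mixture entropy,
for which~\cite{HMR} proposes the variance as a proxy, rises at every
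step while the variance falls.

Equation~\eqref{E:trace} helps to explain this. For a correctly
specified likelihood model one has $C=H$~\cite{White}, and hence
$\Phi_2=d$. Values below $d$ indicate misspecification just as values
above $d$ do. In the table above, the classifier is reversed at the
moment the variance passes through $d=1$.

The results are worst-case statements about linear models without
intercept or penalty, with $n$ large relative to the instance. They
concern the model trained on the retained points, which is the one
evaluated in~\cite{HMR}. They do not contradict the experiments reported
there, but they show that an explanation of those experiments must use
properties of the inputs beyond isotropy and bounded norm. We leave open
whether purification succeeds for Gaussian inputs, and what the exact
constant in Theorem~\ref{T:iso} is.

\section{Proofs}\label{S:proofs}

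By Chebyshev's inequality, w.h.p.\ $\|w(Z)-w^0\|\le n^{-1/3}$. We work
on this event, after which all arguments are deterministic. An
admissible $\phi$ tends to infinity at $-\infty$. Hence $w$ is regular
whenever the types $u$ for which both $u$ and $-u$ have positive weight
span $\mathbb{R}^d$. We write $\sigma(t)=1/(1+e^{-t})$, so that the
logistic loss has $\phi'(t)=-\sigma(-t)$ and
$\phi''(t)=\sigma'(t)=\sigma(t)\sigma(-t)$.

\subsection{Proofs of basic facts}

\begin{proof}[Proof of Lemma~\ref{L:transfer}]
Apply the implicit function theorem to $\sum_iw_ig_i=0$. Together with
convexity, it shows that the regular vectors form a relatively open
subset of the nonnegative orthant. On this subset $\theta(w)$ and
$\Gamma_{ij}(w)$ are $C^1$, and
\begin{equation}\label{E:dtheta}
\partial_i\theta(w)=-H^{-1}g_i .
\end{equation}
This proves the regularity assertions.

Let $v=w(S)$ and $h=1/n$. On a pair of types $u_i,u_j$ the variable $X$
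equals $\Gamma_{ij}(v)$. Counting ordered pairs of distinct points gives,
for every integer $k\ge1$,
\[
\mathbb{E}[X^k]=
\frac{\sum_{i,j}v_iv_j\Gamma_{ij}^k-h\sum_iv_i\Gamma_{ii}^k}{|v|\,(|v|-h)} .
\]
At $h=0$ this is $\Phi_k(v)$, and $\Phi_1=0$ because $\sum_iv_ig_i=0$.
Thus $W(S)=\mathcal{W}(v,h)$ for a function $\mathcal{W}$ that is $C^1$
near $\mathcal{K}\times\{0\}$ and satisfies $\mathcal{W}(\cdot,0)=\Phi$.
Deleting $z$ lowers $v_i$ by $h$ and leaves $h$ unchanged. The mean
value theorem and uniform continuity on a compact neighborhood of
$\mathcal{K}\times\{0\}$ give the three estimates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:greedy}]
Let $s=\min\{\lfloor\alpha_0n\rfloor,nw_1(Z)\}=\alpha_0n+o(n)$. Deleting
at most $s$ points of type $u_1$ leaves a weight vector within $o(1)$ of
the segment $\{w^\alpha:0\le\alpha\le\alpha_0\}$. On this compact
segment the assumed inequalities hold with a uniform gap. By
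Lemma~\ref{L:transfer}, any remaining point of type $u_1$ then has a
positive value of $\delta$, larger than that of every other type.
Induction on the steps completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sym}]
The minimizer is unique and hence invariant. An orthogonal change of
coordinates preserves the numbers $\Gamma_{ij}$, so $\Phi$ is invariant
under the induced permutations of weights. At an invariant $w$ its
partial derivatives are therefore constant on each orbit. The derivative
with respect to the evenly spread orbit weight is their average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sign}]
With $\bar u=|S|^{-1}\sum_Su$ we have $\nabla f_S(0)=\phi'(0)\bar u$,
which gives the criterion for $\hat\theta_S=0$. By convexity,
$f_S(0)\ge f_S(\hat\theta_S)\ge f_S(0)+\phi'(0)\hat\theta_S^T\bar u$.
The inequality follows since $\phi'(0)<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:line}]
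The stationarity equation is
\[
a\sigma(-t)-b\sigma(t)+p\sigma(-\eta t)-q\sigma(\eta t)=0 .
\]
At $\eta=0$ it has the simple root given by $\sigma(t)=(a+c)/(a+b)$, so
$t$ extends smoothly. In one dimension
$\Phi_k=|w|^{k-2}(\sum_iw_ig_i^k)^2/H^k$, and therefore
\[
F_k=\bigl(p+q+\eta(a+b)\bigr)^{k-2}\,
\frac{\bigl[a\sigma(-t)^k+b\sigma(t)^k
+\eta^{k-1}\bigl(p\sigma(-\eta t)^k+q\sigma(\eta t)^k\bigr)\bigr]^2}
{\bigl[(a+b)\sigma'(t)+\eta(p+q)\sigma'(\eta t)\bigr]^k}.
\]
This is smooth at $\eta=0$, and substituting $\sigma(t)$ gives the
stated value. Equation~\eqref{E:lambda} follows from
$a(b-c)^2+b(a+c)^2=(a+b)(ab+c^2)$.
\end{proof}

\subsection{Proofs for main results}

\begin{proof}[Proof of Theorem~\ref{T:all}]
\emph{Step 1: a nonconstant function.} For $0<\pi<1$ and even $k$ define
\[
M_k=\pi\phi'(\tau)^k+(1-\pi)\phi'(-\tau)^k,\qquad
Q=\pi\phi''(\tau)+(1-\pi)\phi''(-\tau).
\]
Both are positive, since $\phi'<0$ on $(-\infty,0]$ and $\phi''>0$. Put
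$J_k(\pi,\tau)=2\log M_k-k\log Q$. Let $(J,\nu)$ be $(J_2,0)$,
$(J_k,k-2)$ or $(J_4-2J_2,2)$ according as $W$ is the variance, the
$k$th moment or the kurtosis. Also put
\[
G(\tau)=(1-r)\phi'(\tau)-r\phi'(-\tau).
\]
This is the derivative of a coercive function, with
$G'=Q(1-r,\cdot)>0$ and $G(0)<0$. So $G$ has a unique zero $T$, and
$T>0$.

We claim that $J(1-r,\cdot)$ is not constant on $(0,\infty)$. If
$J_k(1-r,\cdot)$ were constant there, Jensen's inequality would give
$\Lambda G'=M_k^{2/k}\ge G^2$ for a constant $\Lambda>0$. On
$(T,\infty)$ the negative function $-1/G$ would then have derivative at
least $1/\Lambda$, which is impossible. For the kurtosis,
$J=2\log(M_4/M_2^2)$. This vanishes at $\tau=0$ and is positive for
small $\tau>0$, where $|\phi'(\tau)|<|\phi'(-\tau)|$. The claim follows.

Choose $\gamma>0$ with $\partial_\tau J(1-r,\gamma T)\ne0$. For $\mu>0$
let $T_\mu>0$ be the unique zero of
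$t\mapsto\frac{\varepsilon}{2}G(t)+2\mu\gamma G(\gamma t)$. Since
$T_\mu\to T$ as $\mu\to0$, we can fix $\mu\le\varepsilon/4$ such that
\[
J':=\partial_\tau J(1-r,\gamma T_\mu)\ne0 .
\]

\emph{Step 2: the instance.} We will choose $\eta>0$ small and then $N$
large. Put $d=N+2$, $\theta_*=e_1+e_2$, $\zeta=\sign(J')\eta^2$ and
$v=\zeta e_1+\gamma e_2$. The inputs are as follows.
\[
\begin{array}{l|l|l}
\text{name}&\text{input}&\text{probability}\\\hline
\text{switch}&e_1&\eta^3\\
\text{reference}&e_2&\varepsilon/2\\
\text{sensors}&v\pm e_j,\ \ 3\le j\le N+2&\mu/(2N)\text{ each}\\
\text{counterweight}&-\zeta e_1+\gamma e_2&\mu\\
\text{bulk}&\eta^4e_1&\beta=1-\varepsilon/2-2\mu-\eta^3
\end{array}
\]
For small $\eta$ all of them satisfy $\theta_*^Tx>0$. Under signed
permutations of the last $N$ coordinates the types form ten orbits, one
clean and one mislabeled for each row. By Lemma~\ref{L:sym} we may
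regard $\Phi$ as a function of the ten orbit weights. The minimizer is
$t_1e_1+t_2e_2$, where $(t_1,t_2)$ solves the planar problem in which the
sensors are replaced by $v$. It does not depend on $N$.

We consider the segment on which the clean switches have weight
$\eta^3a$, with $r/2\le a\le1-r$, and all other weights are as in $w^0$.
It consists of regular vectors.

\emph{Step 3: large $N$.} Let $p,q$ be the total weights of the clean
and mislabeled sensors. Put $\pi=p/(p+q)$ and $\tau=\theta(w)^Tv$. The
Hessian is block diagonal, with the planar Hessian as one block and
$N^{-1}(p+q)Q(\pi,\tau)I_N$ as the other. Hence $\Gamma_{ij}$ equals its
planar value unless $u_i$ and $u_j$ are sensors on the same extra axis.
In that case it has the additional term
\[
\pm\frac{N|w|\,\phi'(\theta^Tu_i)\,\phi'(\theta^Tu_j)}{(p+q)\,Q(\pi,\tau)} .
\]
Such pairs carry a fraction $1/N$ of the weight of each pair of sensor
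orbits. By the binomial theorem, $N^{1-k}\Phi_k$ is a polynomial in
$1/N$ whose coefficients are $C^1$ functions of the orbit weights. Its
constant term is $(|w|/(p+q))^{k-2}e^{J_k(\pi,\tau)}>0$. For fixed
$\eta$, the gradient of $\log\Phi$ therefore converges as $N\to\infty$,
uniformly on the segment, to the gradient of
\[
\Psi=\nu\log\frac{|w|}{p+q}+J(\pi,\tau).
\]

\emph{Step 4: small $\eta$.} The estimates in this step are uniform in
$a$. Write $\tau_\pm=\gamma t_2\pm\zeta t_1$. On the segment the
stationarity equations, the first divided by $\eta^3$, are
\begin{align*}
a\phi'(t_1)-r\phi'(-t_1)
+\eta^{-3}\zeta\mu\,[G(\tau_+)-G(\tau_-)]+\eta\beta\,G(\eta^4t_1)&=0,\\
\tfrac{\varepsilon}{2}G(t_2)+\gamma\mu\,[G(\tau_+)+G(\tau_-)]&=0 .
\end{align*}
Since $G$ is $C^2$ and $\zeta^2=\eta^4$, the last two terms of the first
equation are $O(\eta)$ in $C^1$ on compact sets of $(t_1,t_2)$. The
limiting system has the nondegenerate solution $(t(a),T_\mu)$, where
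\[
a\phi'(t(a))=r\phi'(-t(a)).
\]
By the implicit function theorem and uniqueness of the minimizer,
$(t_1,t_2)\to(t(a),T_\mu)$ as $\eta\to0$. The function
$a\phi'(t)-r\phi'(-t)$ increases and equals $(a-r)\phi'(0)$ at zero, so
$t(a)$ has the sign of $a-r$. At least one of $\phi'(\pm t(a))$ is
negative, and by the displayed equation both are.

Let $H$ now denote the planar Hessian, and let
$\chi=a\phi''(t_1)+r\phi''(-t_1)$. Both $\chi$ and $H_{22}$ stay between
positive constants, while
\[
H_{11}=\eta^3\chi+O(\eta^4),\qquad
H_{12}=\zeta\gamma\mu\,[G'(\tau_+)-G'(\tau_-)]=O(\eta^4).
\]
Consequently
\[
v^TH^{-1}e_1=\frac{\zeta H_{22}-\gamma H_{12}}{\det H}
=\frac{\sign(J')}{\eta\chi}\,(1+O(\eta)).
\]
By \eqref{E:dtheta}, the derivative of $\tau$ with respect to the weight
of an orbit with planar type $u$ is $-\phi'(\theta^Tu)\,v^TH^{-1}u$. The
dependence of $\Psi$ on $|w|$, $p$ and $q$ at fixed $\tau$ contributes
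$O(1)$ to its derivatives, and $\partial_\tau J\to J'$. The derivatives
of $\Psi$ for the clean and the mislabeled switches are thus
\[
\frac{|J'|\,|\phi'(t_1)|+o(1)}{\eta\chi}
\qquad\text{and}\qquad
-\frac{|J'|\,|\phi'(-t_1)|+o(1)}{\eta\chi},
\]
which tend to $+\infty$ and $-\infty$ respectively.

Each of the other eight orbits has a weight $\omega$ bounded away from
zero. From $H\succeq\omega\phi''(\theta^Tu)uu^T$ we get
$u^TH^{-1}u=O(1)$ for these orbits, and in particular for $u=v$. The
Cauchy--Schwarz inequality gives $v^TH^{-1}u=O(1)$. Hence the other
eight derivatives of $\Psi$ are $O(1)$.

\emph{Step 5: conclusion.} Fix $\eta$ small, with $\eta^3<\varepsilon$,
and then $N$ large. By Steps 3 and 4, Lemma~\ref{L:greedy} applies to
the clean switches along the segment, which gives (a). At $a=1-r$ the
numbers $t_1,t_2,\tau_+,\tau_-$ are positive, so $\acc(Z)=1$ by
Lemma~\ref{L:transfer}. At $a=r/2$ we have $t_1<0$. Hence
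$\hat\theta_{Z_s}$ misclassifies the switch and the bulk, whose total
probability is at least $1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:line}]
Fix $K$ so that $b_0=rK$ satisfies $b_0\ge2$ and
$(2b_0-1)^{-2}<\varepsilon/4$. Let $\theta_*=1$. Let $|x|=R$ with
probability $K\eta$, where $\eta=1/R$, and $|x|=1$ otherwise. In the
coordinates of Lemma~\ref{L:line}, consider the box
\[
B:\quad 0\le a\le(1-r)K,\quad b=b_0,\quad
r+\varepsilon/2\le p\le1-r,\quad r/2\le q\le r .
\]
On $B$ we have $\varepsilon/4\le c\le1/2$. At $\eta=0$, where
$F_2=\lambda^2$, equation~\eqref{E:lambda} yields three facts.
\begin{enumerate}
\item[(i)] On $B$ we have $F_2>0$ and $\partial_aF_2>0>\partial_bF_2$.
\item[(ii)] On the face $a=0$ we have $F_2<\varepsilon/4$,
$\partial_qF_2<0$ and $\partial_p\log F_2>2/(p+q)$. Indeed, there
$\lambda=c/(b-c)$ and
$\partial_p\log F_2=-\partial_q\log F_2=1/c+1/(b-c)$.
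\item[(iii)] Where $a+c\ge b-c$ we have $F_2>1/2$ and $\partial_qF_2<0$.
Indeed, there $\lambda\ge1$ and
\[
\partial_c\lambda=\frac{b}{(b-c)^2}-\frac{a}{(a+c)^2}
>\frac1{b-c}-\frac1{a+c}\ge0 .
\]
\end{enumerate}
These strict inequalities for $F_2$ hold on compact sets, so they
persist for small $\eta$. The derivatives with respect to the weights of
the types $R$ and $-R$ are $R\,\partial_a$ and $R\,\partial_b$. For
large $R$, the derivative of $\log\Phi_2$ for type $R$ therefore exceeds
the other three derivatives, and also $2/(p+q)$, throughout $B$. Fix
such an $R$, requiring in addition
\[
K\eta\le\varepsilon/4,\qquad R^2(1+\varepsilon/2)^{-R}\le\varepsilon/8 .
\]

Delete any set of at most $s_1$ clean points. Then
$p\ge r+\varepsilon-K\eta-o(1)$, so the weight vector lies within $o(1)$
of $B$, and Lemma~\ref{L:transfer} applies. By induction, purification
first deletes all points of type $R$, of which there are fewer than
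$\varepsilon n$. From then on $a=0$, and by (i) and (ii) it deletes
points of type $1$. At each of these steps $n\delta/\mathbb{V}$ exceeds
$2/|w(Z_s)|$ by a fixed positive amount. Since
$2n/(|Z_s|-2)=2/|w(Z_s)|+o(1)$, this proves (a).

By Lemma~\ref{L:sign}, the fitted coefficient has the sign of
$a-b+p-q=(a+c)-(b-c)$. It is positive for $Z$ and negative once $a=0$.
Together with the bounds on $F_2$ in (ii) and (iii), this proves
$\acc(Z)=1$ and (b). A set $S$ as in (c) lies within $o(1)$ of the
region in (iii). Both $\partial_bF_2$ and $\partial_qF_2$ are negative
there, which proves (c).

For (d), the weight vector of every subset of the given size lies in the
compact set
\[
\mathcal{K}=\{w\ge0:\ |w|\le1,\ q\ge\varepsilon/2,\ p-q\ge\varepsilon/2\},
\]
whose elements are regular. We show that $\Phi_2(w)\ge1/4$ if
$w\in\mathcal{K}$ and $\theta=\theta(w)\ge0$. For $x\in\{1,R\}$, let
$w_{\pm x}$ be the weight of type $\pm x$ and put
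$E_x=w_x\sigma(-x\theta)-w_{-x}\sigma(x\theta)$. Stationarity says
$E_1+RE_R=0$. Using $\sigma(t)-\sigma(-t)=\tanh(t/2)$, we find
\[
H-C=\sum_{x\in\{1,R\}}x^2E_x\tanh(x\theta/2)
=RE_R\,\bigl[R\tanh(R\theta/2)-\tanh(\theta/2)\bigr].
\]
The bracket lies in $[0,R]$. If $E_R\le0$, then $H\le C$. If $E_R>0$,
then $E_1<0$, so $e^\theta>p/q\ge1+\varepsilon/2$. In that case
\[
H-C\le R^2e^{-R\theta}\le\varepsilon/8\le q\,\sigma(\theta)^2\le C .
\]
In both cases $\Phi_2=(C/H)^2\ge1/4$.

By Lemma~\ref{L:transfer}, every subset of size $n-s$ with a nonnegative
coefficient has variance at least $1/4-o(1)$. The set $Z_s$ has the same
size and variance at most $\varepsilon/4+o(1)$, where
$\varepsilon<1/2$. So every minimizer has a negative coefficient, and
hence accuracy $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:budget}]
(a) Assume without loss of generality that $\theta_*>0$. Put
$\ell=(rR+1-2r)/(1-r)$, so that $1\le\ell\le R$ and
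$\alpha^*=(1-2r)/\ell$. We have
\[
\mathbb{E}\bigl[\min\{u,\ell\}\bigm| x\bigr]=(1-r)\min\{|x|,\ell\}-r|x| .
\]
This is concave in $|x|$ and equals $1-2r$ at both $|x|=1$ and $|x|=R$.
Hence $\mathbb{E}\min\{u,\ell\}\ge1-2r$. For every $S$ with
$|S|\ge(1-\alpha)n$ we obtain
\[
\sum_Su\ \ge\ \sum_Z\min\{u,\ell\}-\ell\alpha n\ \ge\
(1-2r-\ell\alpha-o(1))\,n\ >\ 0 .
\]
Lemma~\ref{L:sign} gives $\acc(S)=1$.

(b) Let $k$ be the order of the moment, with $k=2$ for the variance. We
first show that $\partial_a\lambda_k>0>\partial_b\lambda_k$ whenever
$b=2c>0$ and $a\ge0$. Since $\lambda_k$ is homogeneous in $(a,b,c)$, we
may take $c=1$ and $b=2$. Put $\xi=a+1\ge1$ and $P=\xi-1+2\xi^k$. Then
\begin{align*}
\partial_a\log\lambda_k
&=\frac{1+2k\xi^{k-1}}{P}-\frac k2\Bigl(\frac1{\xi+1}+\frac1\xi\Bigr)
=\frac{2k(\xi^k-\xi^2)+(2\xi+k)(\xi+1)}{2P\xi(\xi+1)}>0,\\
\partial_b\log\lambda_k
&=\frac{k(\xi-1)+\xi^k}{P}-\frac k2\Bigl(\frac1{\xi+1}+1\Bigr)<0 .
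\end{align*}
In the second line the first fraction is at most $1$, because
$k(\xi-1)\le\xi^k$ by Bernoulli's inequality.

Let $K_\infty=(1-2r)/r$ and consider the compact set
\[
0\le a\le K_\infty,\quad b=1-2r,\quad p=1-r,\quad q=r,\quad\eta=0,
\]
on which $b=2c$. By Lemma~\ref{L:line} it has a neighborhood $U$ on
which $\partial_aF_k$ is bounded below by a positive constant,
$\partial_bF_k<0$, and $\partial_pF_k$ and $\partial_qF_k$ are bounded.

Let $\theta_*=1$, and let $|x|=R$ with probability $K/R$ and $|x|=1$
otherwise. Deleting type $R$ traces the segment
\[
0\le a\le(1-r)K,\quad b=rK,\quad p=(1-r)(1-K/R),\quad q=r(1-K/R).
\]
Put $K_R=(1-2r)R/(rR+1-2r)$, which tends to $K_\infty$ as $R\to\infty$.
For all large $R$ and all $K$ sufficiently close to $K_R$, the segment
lies in $U$ and $R\,\partial_aF_k$ exceeds $\partial_pF_k$ and
$\partial_qF_k$. Lemma~\ref{L:greedy} then applies with
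$\alpha_0=(1-r)K/R$.

At the end of the segment, $\sum_iw_iu_i=-rK+(1-2r)(1-K/R)$. This is
negative exactly when $K>K_R$, and then the accuracy is $0$ by
Lemma~\ref{L:sign}. Since $(1-r)K_R/R=\alpha^*$, taking $K$ slightly
above $K_R$ gives $\alpha_0<\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:iso}]
(a) Let $\theta_*=e_1$, $\eta=1/d$ and $\gamma=\kappa\eta$, where
$\kappa=\kappa(r)>0$ is chosen below. The input is $e_1$ with
probability $\rho=(\eta-\gamma^2)/(1-\gamma^2)$. Otherwise it is uniform
among the vectors
\[
\gamma e_1\pm\sqrt{1-\gamma^2}\,e_j,\qquad 2\le j\le d .
\]
All inputs have norm one and $\rho+(1-\rho)\gamma^2=1/d$. By symmetry in
the last $d-1$ coordinates, $D$ is normalized. For large $d$ we have
$0<\rho<1/d$, and $d\rho\to1$.

Give the types $e_1$ and $-e_1$ the weights $\eta a$ and $\eta b$. Give
the remaining clean and mislabeled orbits the total weights $p$ and $q$.
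By Lemma~\ref{L:sym} the minimizer is $te_1$, where
\[
a\sigma(-t)-b\sigma(t)
+\kappa\,[p\sigma(-\gamma t)-q\sigma(\gamma t)]=0 .
\]
Put $c=\kappa(p-q)/2$. As in Lemma~\ref{L:line}, if $0<c<b$ then $t$
extends smoothly to $\eta=0$, with value $\log((a+c)/(b-c))$.

The matrices $H$ and $C$ are diagonal. The first diagonal entry of
$H^{-1}C$ is
\[
\Lambda_1=\frac{a\sigma(-t)^2+b\sigma(t)^2
+\kappa^2\eta\,[p\sigma(-\gamma t)^2+q\sigma(\gamma t)^2]}
{(a+b)\sigma'(t)+\kappa^2\eta\,(p+q)\sigma'(\gamma t)},
\]
and the other $d-1$ entries equal
\[
\Lambda_2=\frac{pe^{-\gamma t}+qe^{\gamma t}}{p+q}
=1-\frac{2ct}{p+q}\,\eta+O(\eta^2).
\]
By \eqref{E:trace}, the function
\[
F=\Phi_2-(d-1)=\Lambda_1^2+(1-\eta)\,\frac{\Lambda_2^2-1}{\eta}
\]
extends smoothly in $(a,b,p,q,\eta)$ to $\eta=0$. Its value there is
$\lambda^2-4ct/(p+q)$, with $\lambda$ as in \eqref{E:lambda}. At
$\eta=0$, $p=1-r$ and $q=b=r$ we obtain
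\[
\partial_aF=\frac{2c}{(a+c)^2}\,[\lambda-2(a+c)],\qquad
\partial_bF=-\frac{2c}{(b-c)^2}\,[\lambda-2(b-c)].
\]

First take $c=r/2$. As $a$ ranges over $[0,1-r]$, the number $\xi=a+c$
ranges over $[c,1-c]$, and $\lambda=2-c/\xi\ge1$. The second bracket is
at least $1-r>0$. The first is concave in $\xi$, with positive endpoint
values $1-2c$ and $c(1-2c)/(1-c)$. Thus $\partial_aF>0>\partial_bF$ for
all $a\in[0,1-r]$. By compactness this remains true for some $c$
slightly below $r/2$. Fix that $c$ and let $\kappa=2c/(1-2r)$.

Deleting type $e_1$ traces a segment on which $a\in[0,1-r]$ and
$(b,p,q)\to(r,1-r,r)$ as $d\to\infty$. By Lemma~\ref{L:sym} the partial
derivatives of $\Phi_2$ along it are $d\,\partial_aF$, $d\,\partial_bF$,
$\partial_pF$ and $\partial_qF$. The first tends to infinity uniformly,
the second is negative, and the last two are bounded. So
Lemma~\ref{L:greedy} applies for large $d$, with
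$\alpha_0=(1-r)\rho<(1-r)/d$.

As $d\to\infty$, the initial and final values of $t$ tend to
\[
\log\frac{1-r+c}{r-c}>0\qquad\text{and}\qquad\log\frac{c}{r-c}<0 .
\]
For fixed large $d$, every input is therefore strictly on the correct
side at the start of the segment and strictly on the wrong side at its
end. The support is finite, so the $o(1)$ errors in the fitted vectors
do not affect this.

(b) Suppose $S$ is regular, $|S|\ge(1-\alpha)n$ and $\acc(S)=0$. Let $v$
be the unit vector in the direction of $\hat\theta_S$, or of $-\theta_*$
if $\hat\theta_S=0$. In both cases $\sign(\theta_*^Tx)\,v^Tx\le0$ on the
support of $D$, and $v^T\sum_Su\ge0$ by Lemma~\ref{L:sign}. Since
$|v^Tx|\le1$,
\[
v^T\mathbb{E}[u]=-(1-2r)\,\mathbb{E}|v^Tx|
\le-(1-2r)\,\mathbb{E}(v^Tx)^2=-\frac{1-2r}{d}.
\]
We have $\|\sum_Zu-n\mathbb{E}[u]\|=o(n)$, and each deletion changes
$v^T\sum u$ by at most one. Hence
$0\le v^T\sum_Su\le(\alpha-(1-2r)/d+o(1))\,n$, a contradiction for large
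$n$.
\end{proof}

\end{document}
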